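# A SIZE THRESHOLD FOR THE DENSEST AT MOST K SUBGRAPH PROBLEM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A $(\beta,\gamma)$-approximation for the Densest-at-most-$k$-Subgraph problem (Dam$k$S) returns at most $\beta k$ vertices whose average degree is within a factor $\gamma$ of the best attainable with at most $k$ vertices. We study how large $\beta$ must be before the problem becomes easy. For $n$-vertex graphs, write $\beta=n/2^{(\log n)^\theta}$. For every $\theta<1/2$ we give a polynomial time algorithm with $\gamma=1+o(1)$. For every $\theta>1/2$ we rule out $\gamma=2^{(\log n)^\tau}$ for some $\tau>0$, assuming the Satisfiability Hypothesis (3SAT instances of size $N$ need time $2^{N^{1-o(1)}}$). Under the same hypothesis, there is no polynomial time $(n^{1-\epsilon},2^{(\log n)^{1-\epsilon}})$-approximation for any $\epsilon>0$. We also locate the corresponding threshold in terms of $k$ and the maximum degree. It lies where the log-density heuristic for random graphs predicts.

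## 1. Introduction

A subgraph of maximum average degree can be found in polynomial time, but the problem becomes hard once the subgraph is required to be small. In this paper we ask how far the size requirement must be relaxed to make it easy again. Under a worst-case assumption on 3SAT, the answer is that it must be given up almost entirely: the transition occurs when the size may be exceeded by a factor of about $n/2^{\sqrt{\log n}}$.

### 1.1. Definitions.

Graphs are simple and undirected, $n$ is the number of vertices, and logarithms are to base 2. Algorithms are deterministic and fixed exponents are rational. For a nonempty vertex set $U$, we write $E(U)$ for its induced edges and call $2|E(U)|/|U|$ its average degree.

**Definition 1.1** (D$k$S and Dam$k$S). The input is a graph $G(V,E)$ and an integer $k$. The D$k$S problem asks for a set of exactly $k$ vertices of largest average degree. The Dam$k$S problem allows any nonempty set of at most $k$ vertices. We denote its optimum by $d^*$.

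**Definition 1.2** ([3], [13]). A $(\beta,\gamma)$-approximation for Dam$k$S is an algorithm that returns at most $\beta k$ vertices with average degree at least $d^*/\gamma$.

**Hypothesis 1.3** (Satisfiability Hypothesis, SH [26], [19]). For every $\epsilon>0$, 3SAT on formulas with $N$ variables and clauses in total cannot be decided in time $2^{O(N^{1-\epsilon})}$.

SH is also known as Weak ETH or Almost-ETH. It is unaffected by the recent refutation of the Exponential Time Hypothesis (see [19]).

### 1.2. Previous work.

Feige, Kortsarz and Peleg [11] approximated D$k$S within a ratio slightly below $n^{1/3}$. Goldstein and Langberg [13] obtained $n^{0.3159}$, and Bhaskara et al. [6] obtained $n^{1/4+\epsilon}$.

Andersen and Chellapilla [3] introduced Dam$k$S and showed that a $(\beta,\gamma)$-approximation yields an $O(\gamma^2+\gamma\beta)$-approximation for D$k$S. Goldstein and Langberg proved that for $\beta=1$ only a constant factor is lost. Their algorithm exploits this: it looks for a small dense set close to a guessed vertex, and its ratio is expressed through $k$, $d^*$ and the maximum degree. At the other extreme, Goldberg's algorithm [12] is an $(n,1)$-approximation.

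For a related objective, a modest relaxation of the size is enough. If the density of a bipartite subgraph with sides $S,T$ is measured by $|E(S\cup T)|/\sqrt{|S||T|}$, a constant ratio is attainable with $O(k^{2+\epsilon})$ vertices. This is due to Kapralov et al. [15], following Andersen [2].

On the negative side, Khot [16] excluded a PTAS for D$k$S unless NP has randomized subexponential algorithms. NP-hardness of some constant ratio has recently been derived from a preprint on sparsest cut (see [23]). Manurangsi [18] proved almost polynomial hardness under the Exponential Time Hypothesis, and under SH excludes the ratio $2^{(\log n)^{1-\epsilon}}$ (see [19, Section 5]). Shrinking a set from $\beta k$ to $k$ vertices costs a factor $O(\beta)$, so by [13] this also excludes $\beta\gamma\le 2^{(\log n)^{1-\epsilon}}$ for Dam$k$S. In view of [6], this route can never reach $\beta=n^{1/4+\epsilon}$.

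The evidence for larger $\beta$ comes from random graphs. The log-density heuristic of [6], formalized as the Dense versus Random conjecture [8], predicts that in a random graph of degree $\Delta$, with $k\le\sqrt n$, one cannot detect a planted $k$-vertex subgraph whose degree is well below

$$k^{\log\Delta/\log n}. \tag{1.1}$$

Matching lower bounds are known for the sum-of-squares hierarchy [14].

### 1.3. Our results.

Our main result is the following.

**Theorem 1.4.** *Fix $0<\theta\le1$ and let $\beta=n/2^{(\log n)^\theta}$.*

*(a) DamkS has a polynomial time $(\beta,\gamma)$-approximation with $\gamma=2^{O((\log n)^{2\theta-1})}$. In particular, $\gamma=1+o(1)$ when $\theta<1/2$.*

*(b) Assume SH. If $\theta>1/2$ and $0<\tau<\max\{\theta-\frac12,\ 3\theta-2\}$, then DamkS has no polynomial time $(\beta,2^{(\log n)^\tau})$-approximation.*

Thus, under SH, the threshold exponent is $1/2$. The two bounds on the exponent of $\log n$ in $\log\gamma$ agree as $\theta$ tends to $1/2$ or to $1$. We do not determine that exponent in between.

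Taking $\theta$ close to 1 shows that SH excludes a polynomial time $(n^{1-\epsilon},2^{(\log n)^{1-\epsilon}})$-approximation for every $\epsilon>0$. So the hardness ratio known for D$k$S under SH persists when the output may be $n^{1-\epsilon}$ times too large.

Part (b) follows from a second threshold, stated in the style of [13] in terms of $k$ and the maximum degree.

**Theorem 1.5.** *Fix $0<\kappa,\lambda<1$. Consider instances with $k\le2^{(\log n)^\kappa}$ and maximum degree at most $\Delta=2^{(\log n)^\lambda}$.*

*(a) For every fixed $\epsilon>0$, these instances have a polynomial time $(n^\epsilon,\gamma)$-approximation with $\gamma=2^{O((\log n)^{\kappa+\lambda-1})}$. In particular, $\gamma=1+o(1)$ when $\kappa+\lambda<1$.*

*(b) Assume SH, let $\kappa+\lambda>1$, and let*
$$0<\tau<\max\Big\{\frac{\kappa+\lambda-1}{2},\ \ \kappa+\lambda+\min(\kappa,\lambda)-2\Big\}.$$
*Given such an instance with $G$ bipartite, and an integer $D$, no polynomial time algorithm distinguishes between the following cases:*

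- *$G$ has a $D$-regular induced subgraph on $k$ vertices.*
- *Every set of at most $n/2^{(\log n)^\kappa+(\log n)^\lambda}$ vertices has average degree less than $D/2^{(\log n)^\tau}$.*

The line $\kappa+\lambda=1$ is where the quantity (1.1) passes from $1+o(1)$ to unbounded. Under SH, the transition predicted from random graphs is therefore the true transition in the worst case.

We also exclude a polynomial time $(n^{1-\epsilon},O(1))$-approximation under the Parameterized Inapproximability Hypothesis in place of SH (Theorem 5.3).

The idea of the reduction is to hash an assignment $x$ to a vector $y=\sum_jA_{s_j}x_j$, where each variable has its own short seed $s_j$. A right vertex holds a hash value. A left vertex holds the values of a few variables together with the hash of the others, and its neighbors arise by resampling the seeds of those few variables. A hash value is too short to determine $x$. We show, however, that inside any vertex set that is not very large, it determines essentially one assignment once a few edges are discarded. A dense subgraph then yields a good assignment.

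### 1.4. Paper structure.

Section 2 presents the algorithms. Section 3 constructs the matrices $A_s$, and Section 4 uses them to reduce constraint satisfaction to Dam$k$S. In Section 5 we choose the parameters and complete the lower bounds.

## 2. An approximation algorithm for the Dam$k$S problem

The algorithm of [13] searches within distance three of a vertex. We search a ball of larger radius, and use the ball growing argument of Awerbuch [4]. As in the reduction from D$k$S to Dam$k$S in [13], we then accumulate the sets found.

For disjoint sets $X,C\subseteq V$, let $f_X(C)=|E(X\cup C)|-|E(X)|$. For an integer $h\ge1$, an *$h$-cluster* is a nonempty set contained in a ball of radius $h$ in the graph $G-X$. A *best* $h$-cluster is one that maximizes $f_X(C)/|C|$.

**Lemma 2.1.** *For $X\ne V$, a best $h$-cluster can be found in polynomial time.*

*Proof.* The function $f_X(C)-q|C|$ is the sum of the supermodular function $|E(C)|$ and a modular function, so it can be maximized in polynomial time [25]. For each ball, each vertex $v$ in it, and each $q=i/j$ with $0\le i\le|E|$ and $1\le j\le n$, maximize it over the subsets of the ball that contain $v$. Keep the set of largest ratio. For the right ball and vertex, and $q$ equal to the optimal ratio, the maximum is nonnegative. The set found then has ratio at least $q$. □

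**Lemma 2.2.** *Let $U$ be an optimal DamkS solution, and suppose $U\not\subseteq X$. Then a best $h$-cluster $C$ satisfies $f_X(C)\ge k^{-1/h}\frac{d^*}{2}|C|$.*

*Proof.* Let $Y=U\setminus X$. By optimality of $U$ we have $|E(U\cap X)|\le\frac{d^*}2|U\cap X|$. Hence
$$f_X(Y)\ge|E(U)|-|E(U\cap X)|\ge\tfrac{d^*}2|Y|.$$

Start with $Y'=Y$ and repeat the following until $Y'$ is empty. Pick a vertex of $Y'$, and let $Y_i$ be the ball of radius $i$ around it in the graph induced by $Y'$. Since $|Y_0|=1$ and $|Y_h|\le k$, some $i<h$ has $|Y_{i+1}|\le k^{1/h}|Y_i|$. Record the $h$-cluster $Y_{i+1}$ and delete $Y_i$ from $Y'$.

The sizes of the recorded clusters sum to at most $k^{1/h}|Y|$. Consider an edge counted by $f_X(Y)$, and the first round in which one of its endpoints is deleted. Its other endpoint lies in $X\cup Y_{i+1}$, so the edge is counted by $f_X(Y_{i+1})$. Thus the values of $f_X$ on the recorded clusters sum to at least $\frac{d^*}2|Y|$, and one of them has the required ratio. □

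In the rest of this section we assume that $n$ is large, since small instances can be solved exactly.

*Proof of Theorem 1.5(a).* Let $X=\emptyset$, and let $h$ be the largest integer with $2\Delta^h\le n^\epsilon$, so $h=\Omega((\log n)^{1-\lambda})$. Return a best $h$-cluster. It has at most $2\Delta^h\le n^\epsilon$ vertices. By Lemma 2.2 the ratio is at most $k^{1/h}=2^{O((\log n)^{\kappa+\lambda-1})}$. □

General graphs require a separate treatment of the vertices of high degree.

**Algorithm 2.3.** *Let $\theta<1$ and $R=2^{\lceil(\log n)^\theta\rceil}$.*

*a) If $k\ge R$, return a densest subgraph of $G$.*

*b) If $|E|\ge R^2n$, repeatedly delete a vertex of minimum degree until $\lfloor n/R\rfloor$ vertices remain, and return them.*

*c) Let $X$ be the set of vertices of degree greater than $8R^4$. Let $h$ be the largest integer with $2(8R^4)^h\le n/(2R)$.*

*d) While $|X|<n/(2R)$, add a best $h$-cluster to $X$.*

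*e) Return a densest subgraph of the graph induced by $X$.*

*Proof of Theorem 1.4(a).* We may assume $d^*>0$. For $\theta=1$ a single edge gives ratio at most $n$. Otherwise we run Algorithm 2.3, which takes polynomial time by Lemma 2.1 and [12].

Step (a) returns at most $n\le\beta k$ vertices, with average degree at least $d^*$.

In step (b), let $L=\lfloor n/R\rfloor\le\beta$. A deletion from a graph on $p$ vertices keeps at least a $(p-2)/p$ fraction of the edges. So at least $|E|\frac{L(L-1)}{n(n-1)}$ edges remain, and the average degree is at least $2R^2(L-1)/n\ge R>k>d^*$.

Suppose we reach step (c). The initial set $X$ has at most $n/(4R^2)$ vertices, and every $h$-cluster has at most $n/(2R)$ vertices. The final set therefore satisfies $n/(2R)\le|X|\le n/R\le\beta$. If it contains an optimal solution, step (e) returns average degree at least $d^*$. If not, Lemma 2.2 applies in every iteration of step (d), and
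$$|E(X)|\ \ge\ k^{-1/h}\,\frac{d^*}2\Big(|X|-\frac n{4R^2}\Big)\ \ge\ R^{-1/h}\Big(1-\frac1{2R}\Big)\frac{d^*}2|X|.$$
Since $h=\Theta((\log n)^{1-\theta})$, the ratio is $2^{O((\log n)^{2\theta-1})}$. □

## 3. A family of linear maps with few collisions

We need matrices $A_s$, indexed by short seeds, for which the map $(u,a)\mapsto u+A_sa$ loses little information whenever $u$ is confined to a small fraction of its space.

Our construction is the transpose of Trevisan's extractor [27], built from small-bias vectors [1] and Nisan–Wigderson designs [20]. It is suggested by the duality between extraction and lossless compression [7], [24] and by the quantum security of that extractor [9]. We need a version that handles several seeds at once, and we prove it directly.

Let $B,b,c$ be positive integers and let $\ell\ge2$ be a power of two. Put
$$H=\mathbb F_2^B,\qquad\Sigma=\mathbb F_2^b,\qquad\rho=B/2^{\ell/2},\qquad e=\lfloor\log b/\log\ell\rfloor,\qquad\sigma=c\ell^2 .$$

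A random vector in $H$ is *$\rho$-biased* if every nontrivial character of $H$ has expectation at most $\rho$ in absolute value. View $\{0,1\}^\ell$ as pairs $(\xi,\zeta)$ of elements of $\mathbb F_{2^{\ell/2}}$, and define
$$\alpha(\xi,\zeta)=\big(\langle\xi^i,\zeta\rangle\big)_{0\le i<B}\in H,$$
using the inner product of bit strings modulo 2. A nonzero linear combination of these bits equals $\langle F(\xi),\zeta\rangle$ for a nonzero polynomial $F$ of degree less than $B$. It is unbiased over $\zeta$ unless $F(\xi)=0$. So $\alpha$ of a uniform input is $\rho$-biased.

There are $\ell^{e+1}>b$ polynomials of degree at most $e$ over $\mathbb F_\ell$. Let $I_1,\dots,I_b\subseteq\mathbb F_\ell^2$ be the graphs of $b$ of them. Each has $\ell$ points, and any two share at most $e$ points.

**Definition 3.1.** A *seed* is a tuple $s=(s^1,\dots,s^c)$ of bit strings, each indexed by $\mathbb F_\ell^2$. The set of seeds is $S$, so $|S|=2^\sigma$. The linear map $A_s:\Sigma\to H$ is the matrix whose $i$-th column is $\sum_{p=1}^c\alpha(s^p|_{I_i})$.

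**Lemma 3.2.** *Let $r\ge1$, and let $\mu$ be a probability distribution on $H$ with support of size at most $K$. One can declare some pairs $(u,\mathbf s)\in H\times S^r$ to be bad so that the following hold.*

*(1) If $\mathbf s=(s_1,\dots,s_r)$ and*
$$u+\sum_{j=1}^rA_{s_j}a_j=u'+\sum_{j=1}^rA_{s_j}a'_j,\qquad\text{where } a_j\ne a_j'\text{ for every }j,$$
*then $(u,\mathbf s)$ or $(u',\mathbf s)$ is bad.*

*(2) For $u\sim\mu$ and an independent uniform $\mathbf s$,*
$$\Pr[(u,\mathbf s)\text{ is bad}]\le b^r\big(\rho^{rc}+K\,2^{\,rcb2^e-B}\big).$$

*Proof.* Fix $\mathbf i=(i_1,\dots,i_r)\in[b]^r$. In each string $s_j^p$, call the bits in $I_{i_j}$ *free* and the other bits *fixed*. Let
$$Z=\sum_{j=1}^r\sum_{p=1}^c\alpha\big(s_j^p|_{I_{i_j}}\big).$$
This vector depends only on the free bits. For uniform $\mathbf s$ it is a sum of $rc$ independent $\rho$-biased vectors, so it is $\rho^{rc}$-biased.

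Given the fixed bits, let $W$ be the span of the vectors $\alpha(s_j^p|_{I_i})$, taken over all $j$ and $p$, all $i\ne i_j$, and all settings of the free bits. Each such vector depends on at most $e$ free bits, so $\dim W\le rcb2^e$. The subspace $W$ depends only on $\mathbf i$ and the fixed bits.

Call $(u,\mathbf s)$ *$\mathbf i$-bad* if
$$\mu(u+Z+W)\ge\mu(u+W),$$
and call it bad if it is $\mathbf i$-bad for some $\mathbf i$.

For (1), let $i_j$ be a coordinate in which $a_j$ and $a'_j$ differ. Then $u+u'=\sum_jA_{s_j}(a_j+a'_j)\in Z+W$. Adding $Z$ therefore exchanges the cosets $u+W$ and $u'+W$. Whichever of $u,u'$ has the coset of smaller measure gives an $\mathbf i$-bad pair, and both do in case of a tie.

For (2), fix $\mathbf i$ and condition on the fixed bits. For a coset $C\in H/W$ let $\phi(C)=\sqrt{\mu(C)}$, so that $\sum_C\phi(C)^2=1$. If $\mu(C+Z)\ge\mu(C)$, then $\mu(C)\le\phi(C)\phi(C+Z)$. Hence
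$$\Pr[(u,\mathbf s)\text{ is }\mathbf i\text{-bad}]\le\sum_C\phi(C)\,\mathbb E_Z\,\phi(C+Z).$$
The operator that averages over shifts by $Z$ is diagonal in the characters of $H/W$. Its eigenvalue on the trivial character is 1. Every other character lifts to a nontrivial character of $H$, so its eigenvalue is at most $\rho^{rc}$ in absolute value. The last sum is thus at most
$$\rho^{rc}+\frac{\big(\sum_C\phi(C)\big)^2}{|H/W|}\ \le\ \rho^{rc}+\frac{K}{2^{B-rcb2^e}},$$
by the Cauchy–Schwarz inequality on the support of $\phi$. A union bound over $\mathbf i$ completes the proof. □

## 4. Reducing constraint satisfaction to the Dam$k$S problem

Let $\Phi$ be a constraint satisfaction problem (CSP) with variables $1,\dots,M$ over $\Sigma=\mathbb F_2^b$ and with $m$ constraints, each on at most three variables.

**Definition 4.1.** For $0<\delta\le1$, we say that $\Phi$ is *$(\delta,w)$-unsatisfiable* if for every assignment $x$ and every set $J$ of at most $w$ variables, at least $\delta m$ constraints are violated by $x$ and contain no variable of $J$.

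### 4.1. The graph.

Let $t$ be a positive integer with $3t\le M$. A *test* $T$ is a sequence of $t$ constraints, so there are $m^t$ tests. For each test, fix a set $V(T)$ of exactly $3t$ variables that contains the variables of its constraints. Let $\mathrm{Acc}(T)$ be the set of assignments to $V(T)$ that satisfy all these constraints.

The bipartite graph $G$ is defined as follows.

- A left vertex is a tuple $(T,\mathbf s,a,z)$, with $T$ a test, $\mathbf s\in S^M$, $a\in\mathrm{Acc}(T)$ and $z\in H$.
- A right vertex is a tuple $(T',\mathbf s',y)$, with $T'$ a test, $\mathbf s'\in S^M$ and $y\in H$.
- These two vertices are adjacent if $s'_j=s_j$ for all $j\notin V(T)$, and

$$y=z+\sum_{j\in V(T)}A_{s'_j}a_j. \tag{4.1}$$

Adjacency does not depend on $T'$, or on the seeds $s_j$ with $j\in V(T)$. These entries only create copies of vertices in order to balance the two sides. Put
$$k=2m^t|S|^M,\qquad D=m^t|S|^{3t}.$$
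Every left vertex has degree $D$. Every right vertex has degree at most $D\,2^{3tb}$, since $T$ and $a$ determine $z$ in (4.1). There are at most $k\,2^{3tb+B}$ vertices.

**Theorem 4.2.** *Let $r\ge1$ be an integer with $g=rc\ge2$, and let $w=\lfloor2\sqrt{M(r-1)}\rfloor$. Suppose that*

$$2^{\ell/2}\ge8MbB, \tag{4.2}$$

$$\delta t\ge g+3+(r-1)(b+\log M)+w\log(M+1). \tag{4.3}$$

*Put $P=gb2^e+3t(\sigma+1)+g\ell$.*

*(a) If $\Phi$ is satisfiable, then $G$ has a $D$-regular induced subgraph on $k$ vertices.*

*(b) If $\Phi$ is $(\delta,w)$-unsatisfiable, then every set of at most $2^{B-P}$ vertices has average degree at most $D/2^{g+1}$.*

We first prove two lemmas under the hypotheses of the theorem. Note that (4.3) gives $t\ge g\ge r$. Two partial assignments *disagree* on a variable if both give it a value and the values differ.

### 4.2. Removing the conflicting edges.

**Lemma 4.3.** *Let $U_L$ be a set of at most $2^{B-P}$ left vertices. One can discard at most $2^{-g-2}D|U_L|$ of the edges incident to $U_L$ so that the following holds. Whenever two remaining edges incident to $U_L$ share a right endpoint, the assignments at their left endpoints disagree on at most $r-1$ variables.*

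*Proof.* Assume that $U_L$ is nonempty. Consider an edge from $(T,\mathbf s,a,z)\in U_L$ to $(T',\mathbf s',y)$, and a set $J\subseteq V(T)$ of size $r$. Define
$$u_J=z+\sum_{j\in V(T)\setminus J}A_{s'_j}a_j,$$
and let $\mathbf s'_J\in S^r$ list the seeds $s'_j$, $j\in J$, in increasing order of $j$.

Choose uniformly a vertex of $U_L$, an edge at that vertex, and a set $J$. Let $\mu$ be the distribution of $u_J$. Given the left vertex and $J$, the seeds $s'_j$ with $j\in V(T)$ are independent and uniform. Since $u_J$ does not involve the seeds in $J$, the tuple $\mathbf s'_J$ is uniform and independent of $u_J$. The support of $\mu$ has size at most
$$K=|U_L|\,2^{3t}|S|^{3t}\le2^{B-gb2^e-g\ell}.$$

Apply Lemma 3.2 to $\mu$, and discard an edge if $(u_J,\mathbf s'_J)$ is bad for some $J$. By (4.2), both $\rho$ and $2^{-\ell}$ are at most $1/(8Mb)$. So the fraction of discarded edges is at most
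$$\binom{3t}{r}b^r\big(\rho^g+2^{-g\ell}\big)\le(Mb)^g\cdot2(8Mb)^{-g}\le2^{-g-2}.$$

Now suppose two edges from $U_L$ end at $(T',\mathbf s',y)$, and their assignments $a,\tilde a$ disagree on a set $J$ of $r$ variables. Let $u_J,\tilde u_J$ be the corresponding vectors. By (4.1),
$$u_J+\sum_{j\in J}A_{s'_j}a_j=y=\tilde u_J+\sum_{j\in J}A_{s'_j}\tilde a_j .$$
By Lemma 3.2(1), one of the two edges was discarded. □

### 4.3. Counting the remaining edges.

**Lemma 4.4.** *Let $\Phi$ be $(\delta,w)$-unsatisfiable. Let $\mathcal F$ be a set of pairs $(T,a)$ with $a\in\mathrm{Acc}(T)$, any two of which disagree on at most $r-1$ variables. Then $|\mathcal F|\le2^{-g-2}m^t$.*

*Proof.* Assume that $\mathcal F$ is nonempty. Let $p_{j,v}$ be the fraction of its members that give variable $j$ the value $v$, and let $p_j=\sum_vp_{j,v}$. Define an assignment $x$ by choosing $x_j$ to maximize $p_{j,v}$, and put $q_j=p_j-p_{j,x_j}$.

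Two independent uniform members of $\mathcal F$ disagree on $j$ with probability
$$p_j^2-\sum_vp_{j,v}^2\ \ge\ p_jq_j\ \ge\ q_j^2 .$$
Hence $\sum_jq_j^2\le r-1$, and so $\sum_jq_j\le\sqrt{M(r-1)}$. The last sum is the expected number of variables on which a uniform member disagrees with $x$. By Markov's inequality, at least half of the members disagree with $x$ on at most $w$ variables. (For $r=1$, none of them disagrees with $x$.)

Let $(T,a)$ be such a member, and let $J$ be the set of variables on which it disagrees with $x$. Every constraint of $T$ is satisfied by $x$ or contains a variable of $J$. For a fixed $J$, at most $(1-\delta)^tm^t\le2^{-\delta t}m^t$ tests have this property. There are at most $(M+1)^w$ choices of $J$.

Finally, one test occurs in at most $(M2^b)^{r-1}$ members, since all their assignments are obtained from any one of them by changing at most $r-1$ values. Together with (4.3), this gives
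$$|\mathcal F|\le2\,(M2^b)^{r-1}(M+1)^w\,2^{-\delta t}m^t\le2^{-g-2}m^t.\qquad\square$$

### 4.4. Proof of Theorem 4.2.

For (a), let $x$ satisfy $\Phi$. For every test $T$ and every $\mathbf s\in S^M$, select the two vertices
$$\Big(T,\ \mathbf s,\ x|_{V(T)},\ \sum_{j\notin V(T)}A_{s_j}x_j\Big)\qquad\text{and}\qquad\Big(T,\ \mathbf s,\ \sum_{j=1}^MA_{s_j}x_j\Big).$$
This selects $k$ vertices. Take a selected left vertex with test $T$ and a selected right vertex. If their seeds agree outside $V(T)$, then (4.1) holds. Thus every selected vertex has exactly $m^t|S|^{3t}=D$ selected neighbors.

For (b), let $U$ have at most $2^{B-P}$ vertices, with left part $U_L$ and right part $U_R$. Discard edges as in Lemma 4.3. Fix a vertex of $U_R$, and let $\mathcal F$ be the set of pairs $(T,a)$ that occur at its remaining neighbors in $U_L$. Each pair accounts for at most $|S|^{3t}$ neighbors, because $z$ and the seeds outside $V(T)$ are determined. By Lemma 4.4, the vertex has at most $2^{-g-2}D$ remaining edges into $U_L$. Counting discarded and remaining edges, we get
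$$|E(U)|\le2^{-g-2}D|U_L|+2^{-g-2}D|U_R|=2^{-g-2}D|U|.\qquad\square$$

## 5. Computing the final ratio

In Theorem 4.2, the number of variables $M$ governs $\log k$, and their length $b$ governs the logarithm of the maximum degree. A formula of size $N$ needs about $Mb=N$ bits, and SH gives hardness once $N$ is polynomially larger than $\log n$. This is the source of the condition $\kappa+\lambda>1$.

### 5.1. A CSP with long variables.

The next lemma combines Dinur's PCP with routing, a standard step in PCP constructions [22].

**Lemma 5.1.** *Given a 3SAT formula of size $N$ and a power of two $b$ with $4\le b\le N$, one can construct in polynomial time a CSP over $\mathbb F_2^b$ with $M$ variables and $M$ constraints (given by circuits), where*
$$N/b\le M\le(N/b)(\log N)^{O(1)}.$$
*Each constraint has at most three variables, and each variable is in at most three constraints. If the formula is satisfiable, so is the CSP. Otherwise every assignment violates an $\Omega(1/\log N)$ fraction of the constraints.*

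*Proof.* Dinur's theorem [10], followed by the linear size occurrence reduction of [21], gives in polynomial time a 3CNF formula $\psi$ with $N(\log N)^{O(1)}$ clauses in which each variable occurs $O(1)$ times. If the input is satisfiable, so is $\psi$. Otherwise every assignment violates a constant fraction of its clauses.

By taking disjoint copies and then repeating some clauses once, we may assume that the number of clauses is a power of two and at least $N$. Repeat literals so that each clause has four. Number the literal slots $0,\dots,Q-1$, clause by clause. Let $\pi$ be a permutation of the slots with one cycle for each variable, passing through all slots of that variable.

A string $z\in\{0,1\}^Q$ gives a value to the variable in each slot. Consider the conditions that $z(\pi(p))=z(p)$ for each slot $p$, and that each clause is true under the values in its slots. If $F$ of these conditions fail, then giving each variable the value in its first slot violates $O(F)$ clauses. So in the unsatisfiable case, $\Omega(Q)$ conditions fail for every $z$.

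By Beneš routing [5], we can write in polynomial time $\pi=\pi_q\circ\dots\circ\pi_1$ with $q=2\log Q-1$. Here each permutation $\pi_i$ can change only one binary digit of its argument, whose position depends only on $i$. Introduce strings $z_0,\dots,z_{q-1}\in\{0,1\}^Q$, put $z_q=z_0$, and impose the equations
$$z_i(\pi_i(p))=z_{i-1}(p)\qquad(1\le i\le q,\ \ 0\le p<Q),$$
together with the clause conditions on $z_0$. If $\psi$ is satisfiable, all of these can be met. If $z_0(\pi(p))\ne z_0(p)$, an equation on the route of $p$ fails, and different routes use different equations. So in the unsatisfiable case $\Omega(Q)$ of the new conditions fail.

Cut each string into blocks of $b$ consecutive bits. These $M=qQ/b$ blocks are the variables. For each block, form one constraint from the equations whose left side lies in it. For a block of $z_0$, include its clause conditions as well.

A constraint involves its own block and at most two blocks of the preceding string, and each block lies in at most three constraints. Each constraint contains at most $2b$ conditions. So in the unsatisfiable case, $\Omega(Q/b)=\Omega(M/\log N)$ constraints are violated. □

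### 5.2. Proof of Theorem 1.5(b).

Let $\eta>0$ be a sufficiently small constant, depending on $\kappa,\lambda,\tau$. Given a formula of large size $N$, put
$$\Lambda=\lceil N^{1/(1+\eta)}\rceil,\qquad n=2^\Lambda,\qquad g=\lceil\Lambda^\tau\rceil .$$
We write $x\approx\Lambda^a$ for $x=\Lambda^{a+o(1)}$. Below we choose a power of two $b$ with $4\le b\le\Lambda$, and a factorization $g=rc$.

Apply Lemma 5.1 with this $b$, so that $m=M$ and $Mb\approx\Lambda^{1+\eta}$. Write its gap as $2\delta$, where $\delta=\Theta(1/\log N)$. Let $\ell$ be the least power of two that is at least $8\log\Lambda$. Then (4.2) holds for every $B\le\Lambda$, and $2^e\le b^{1/\log\ell}=\Lambda^{o(1)}$. Let $t$ be the least integer satisfying (4.3).

We claim that $b,r,c$ can be chosen so that

$$M\sigma\le\Lambda^{\kappa-\Omega(1)}\qquad\text{and}\qquad t(\sigma+b)\le\Lambda^{\lambda-\Omega(1)}. \tag{5.1}$$

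By the assumption on $\tau$, one of two cases holds.

Case 1: $2\tau<\kappa+\lambda-1$. Take $r=1$, $c=g$ and $b\approx\Lambda^{\lambda-\tau-\eta}$. Then $w=0$, $t\approx\Lambda^\tau$ and $\sigma\approx\Lambda^\tau$. Since $2\tau<\lambda$, we have $\sigma\le b$ for small $\eta$. Therefore
$$t(\sigma+b)\approx\Lambda^{\lambda-\eta},\qquad M\sigma\approx\Lambda^{1-\lambda+2\tau+2\eta},$$
and (5.1) holds for small $\eta$.

Case 2: $\tau<2\kappa+\lambda-2$ and $\tau<\kappa+2\lambda-2$. Take $r=g$, $c=1$ and $b\approx\Lambda^{1-\kappa+2\eta}$. Then $\sigma=\Lambda^{o(1)}$ and $M\sigma\approx\Lambda^{\kappa-\eta}$. By (4.3), $t\le(gb+\sqrt{Mg})\Lambda^{o(1)}$, so
$$t(\sigma+b)\le\Lambda^{\tau+2-2\kappa+4\eta+o(1)}+\Lambda^{1+(\tau-\kappa+3\eta)/2+o(1)}.$$
For small $\eta$, the two inequalities of this case put both exponents below $\lambda$. This proves (5.1).

In both cases $tb\le\Lambda$ and $Mb\approx\Lambda^{1+\eta}$, so $3t\le M$, as Section 4.1 requires. By (4.3), $w\le\delta t$. Any $w$ variables therefore lie in at most $3w\le\delta M$ constraints. It follows that an unsatisfiable formula gives a $(\delta,w)$-unsatisfiable CSP.

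Using (5.1) and $g\le t\le M$, for large $N$ we have
$$\lceil\log k\rceil\le2+t\log M+M\sigma\le\Lambda^\kappa,$$
$$\log(D\,2^{3tb})=t\log M+3t(\sigma+b)\le\Lambda^\lambda,$$
$$3tb+P\le t(\sigma+b)\Lambda^{o(1)}\le\Lambda^\lambda .$$
None of these quantities depends on $B$. We now set

$$B=\Lambda-\lceil\log k\rceil-3tb, \tag{5.2}$$

which is positive since $\kappa,\lambda<1$. The graph of Section 4.1 then has at most $n$ vertices, and we add isolated vertices to make the number exactly $n$. The required bounds on $k$ and on the maximum degree hold, and
$$2^{B-P}\ge n/2^{\Lambda^\kappa+\Lambda^\lambda}.$$

By Theorem 4.2, satisfiable formulas give the first case of Theorem 1.5(b), and unsatisfiable formulas give the second. The graph is constructed in time polynomial in $n$. A polynomial time algorithm that distinguishes the two cases would thus decide 3SAT in time $2^{O(N^{1/(1+\eta)})}$, contradicting SH. □

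### 5.3. Proof of Theorem 1.4(b).

Choose $1/2<\theta'<\theta$ with $\tau<\max\{\theta'-\frac12,\ 3\theta'-2\}$, and apply Theorem 1.5(b) with $\kappa=\lambda=\theta'$. For large $n$,
$$\beta k\le n\,2^{(\log n)^{\theta'}-(\log n)^\theta}\le n/2^{2(\log n)^{\theta'}}.$$
Let $\gamma=2^{(\log n)^\tau}$. A $(\beta,\gamma)$-approximation returns average degree at least $D/\gamma$ in the first case of Theorem 1.5(b), and less than $D/\gamma$ in the second. So it distinguishes them, and under SH it cannot run in polynomial time. □

### 5.4. A different hypothesis.

Theorem 4.2 also applies to CSPs with very few variables. We use the Parameterized Inapproximability Hypothesis of [17] in its algorithmic form.

**Hypothesis 5.2.** There is a constant $\delta>0$ with the following property. For CSPs with $M$ variables, binary constraints and at most one constraint per pair, no algorithm running in time $f(M)\cdot\mathrm{poly}(\text{input size})$, with $f$ computable, distinguishes satisfiable instances from $(\delta,0)$-unsatisfiable ones.

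**Theorem 5.3.** *Under Hypothesis 5.2, DamkS has no polynomial time $(n^{1-\epsilon},\gamma)$-approximation for any constants $\epsilon>0$ and $\gamma\ge1$.*

*Proof.* Take $r=1$, $c=g=\lceil\log\gamma\rceil+2$ and $t=\lceil(g+3)/\delta\rceil$. Add unused variables so that $M\ge3t$. If the alphabet has size $q$, let $b=\max\{\lceil\log q\rceil,M^4,b_0\}$ for a large constant $b_0$. Embed the alphabet in $\mathbb F_2^b$, and let the constraints reject the new symbols.

Let $\ell$ be the power of two in $[b^{1/4},2b^{1/4})$. Then $e\le4$ and $\sigma=O(\sqrt b)$, so $\log k=O(b^{3/4})$ and $3tb+P=O(b)$. The implied constants depend only on $\gamma$ and $\delta$.

Let $\Lambda=Cb$ for a large integer constant $C$, define $B$ by (5.2), and pad the graph to $n=2^\Lambda$ vertices. Condition (4.2) holds if $b_0$ is large enough in terms of $C$. Moreover,
$$2^{B-P}/k\ge n/2^{O(b)}\ge n^{1-\epsilon}.$$
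By Theorem 4.2, a polynomial time $(n^{1-\epsilon},\gamma)$-approximation would distinguish the two kinds of CSP in time $2^{O(b)}\le2^{O(M^4)}q^{O(1)}$. This contradicts Hypothesis 5.2. □
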